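# The Optimal Acceleration Exponent for Consensus Optimization with Spectrally Bounded Time-Varying Dual Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consensus optimization when the only matrix coupling the nodes changes arbitrarily in every round, but stays within a spectral factor $Q$ of a fixed unknown matrix. Bounds of this type are what regularized dual quasi-Newton updates provide. For fixed $Q$, we show that the optimal worst-case dependence on the network condition number $\chi$ is $\chi^{\beta}$, where $\beta=\pi/(\pi+4\arctan Q^{-1/2})$. This exponent joins the known values $1/2$ for static networks and $1$ for unrestricted time-varying networks. For large $\chi$, averaging to accuracy $\epsilon\le1/\chi$ takes $\Theta(\chi^\beta\log(1/\epsilon))$ rounds, and the lower bound holds for every algorithm. For smooth, strongly convex costs with condition number $\kappa$, a primal-dual method with fractional momentum takes $\sqrt\kappa\,\chi^\beta\log(1/\epsilon)$ rounds up to logarithmic factors, matching a lower bound for span methods. For any fixed $Q>1$, stationary linear averaging methods of bounded order cannot improve on the exponent $1$.

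## I. Introduction

In consensus optimization, the nodes of a network minimize the sum of their private costs by exchanging information with neighbors. Dual and primal-dual methods reach the exact minimizer by accumulating disagreements in a multiplier. They slow down when the dual problem is ill-conditioned.

The primal-dual quasi-Newton (PD-QN) method of Eisen, Mokhtari, and Ribeiro [1] responds by rescaling the dual step with a curvature estimate; see also [2], [3]. The estimate changes at every iteration, and the analysis knows only that its eigenvalues lie in a fixed interval [1, Lemma 2]. This raises a question that goes beyond that method. *What is the best rate that two-sided spectral bounds on a changing dual metric can guarantee?*

The two extreme cases are known. With a constant coupling matrix of condition number $\chi$, the optimal number of rounds is of order $\sqrt{\kappa\chi}\log(1/\epsilon)$ [4], [5]. With unrelated coupling matrices it is of order $\sqrt\kappa\,\chi\log(1/\epsilon)$ [6]. To our knowledge, these were also the best lower and upper bounds for arbitrary sequences of matrices that agree up to a constant factor.

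We close this gap. If the matrices stay within a factor $Q$ of a common reference, the optimal exponent of $\chi$ is

$$\beta(Q)=\frac{\pi}{\pi+4\arctan Q^{-1/2}}.\tag{1}$$

For example, $\beta(1)=1/2$ and $\beta(3)=3/5$, and $\beta(Q)\to1$ as $Q\to\infty$. Thus every fixed amount of variation rules out square-root acceleration, and every finite amount leaves a polynomial acceleration available. Ordinary momentum with constant coefficients does not achieve it. We use momentum of fractional order, implemented with $O(\log^2\chi)$ vectors per node for fixed $Q$.

We first formulate the model and discuss earlier work (Section II). We then construct the method (Section III) and establish its rate (Section IV). Lower bounds on rounds and on memory follow (Section V). The longer proofs are in the appendices.

## II. Problem Formulation

Node $i\in\{1,\dots,n\}$ holds a cost $f_i:\mathbb R^p\to\mathbb R$ and a variable $\mathbf x_i$. With $\mathbf x=[\mathbf x_1;\dots;\mathbf x_n]$, the problem is

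$$\mathbf x^*=\operatorname*{argmin}_{\mathbf x_1=\dots=\mathbf x_n} f(\mathbf x),\qquad f(\mathbf x)=\sum_{i=1}^nf_i(\mathbf x_i).\tag{2}$$

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient. We write $\kappa=L/\mu$.

Methods start from zero. An *$\epsilon$-solution* is a point with $\|\mathbf x-\mathbf x^*\|\le\epsilon R$, where $R=\|\mathbf x^*\|+\|\nabla f(\mathbf 0)\|/L$. Let $\boldsymbol\Pi$ be the orthogonal projector onto the consensus subspace. The *$\epsilon$-averaging problem* is to compute, from a given $\mathbf u_0$, a vector $\mathbf u$ with $\|\mathbf u-\boldsymbol\Pi\mathbf u_0\|\le\epsilon\|\mathbf u_0-\boldsymbol\Pi\mathbf u_0\|$.

### A. Dual methods with a varying metric

Write the constraint in (2) as $\mathbf S\mathbf x=\mathbf 0$, where $\mathbf S$ is an incidence matrix or the square root of a Laplacian. Let $\boldsymbol\nu$ be the multiplier and $\mathbf y=\mathbf S^T\boldsymbol\nu$. An ascent step on $\boldsymbol\nu$ with Hessian estimate $\mathbf H_t$ reads

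$$\mathbf y_{t+1}=\mathbf y_t+\mathbf M_t\mathbf x_{t+1},\qquad \mathbf M_t=\mathbf S^T\mathbf H_t^{-1}\mathbf S.\tag{3}$$

The update printed in [1] has $\mathbf H_t^{-1}\mathbf S^2$ in place of $\mathbf M_t$, with $\mathbf S$ symmetric. The two agree when the factors commute. We use (3) because it always preserves $\sum_i\mathbf y_i=\mathbf 0$, which exactness requires.

Bounds $\Gamma\mathbf I\preceq\mathbf H_t^{-1}\preceq P\mathbf I$ give, after scaling, the following assumption with $Q=P/\Gamma$.

**Assumption 2.** Each $\mathbf M_t\in\mathbb R^{np\times np}$ is symmetric, its null space is the consensus subspace, and its other eigenvalues lie in $[1/\chi,1]$. There is a fixed symmetric $\bar{\mathbf M}$ such that

$$\bar{\mathbf M}\preceq\mathbf M_t\preceq Q\bar{\mathbf M}\qquad\text{for all }t.\tag{4}$$

In round $t$, nodes $i$ and $j$ can exchange messages only if block $(i,j)$ of $\mathbf M_t$ is nonzero. In particular, the network can multiply one vector by $\mathbf M_t$. The nodes know $\mu,L,\chi,Q$, but need not know $\bar{\mathbf M}$. The matrices may depend on the iterates and need not converge.

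The model also covers changing topologies, such as a different spectral sparsifier of one graph in every round. The lower bounds assume that no additional fixed communication graph is available.

### B. Related work

**Table I.** Rounds per digit of accuracy for (2), up to logarithmic factors.

| Coupling matrices | Upper bound | Lower bound (span methods) |
|---|---|---|
| Constant [4], [5] | $\sqrt\kappa\,\chi^{1/2}$ | $\sqrt\kappa\,\chi^{1/2}$ |
| Arbitrary [6], [7] | $\sqrt\kappa\,\chi$ | $\sqrt\kappa\,\chi$ |
| **Within a fixed factor $Q$ (this paper)** | $\sqrt\kappa\,\chi^{\beta(Q)}$ | $\sqrt\kappa\,\chi^{\beta(Q)}$ |

One line of work restricts how a network changes. Acceleration is possible when changes are rare [8], when a connected subgraph persists [9], or under suitable Markovian assumptions [10]. Limiting the number of edges changed per round does not suffice [9], [10]. A recent lower bound treats nonuniformly convex costs on time-varying networks [11]. Condition (4) limits neither the frequency of changes nor the number of edges involved.

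A second line concerns perturbed methods. Variable metric splitting methods typically require summable changes of the metric [12]. The contraction in [1, Theorem 1] is stated in a norm that changes with $t$, which does not by itself give a rate across iterations, and we do not use it. The sensitivity of momentum to relative errors is documented in [13].

Several of our tools are classical. Fractional loop shapes go back to Bode [14], and their realization by geometrically spaced filters is standard [15]. We use conformal maps as in robust stabilization [16], together with a small-gain argument [17]. The outer loop follows accelerated multi-consensus methods [5], [18]. The lower bound combines the moving cut vertex of [6], the Helson–Szegő argument from prediction theory [19], and the split quadratic of [20], [4]. The new elements are the kernel, the hard network, the fact that both give (1), and the memory bound.

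**Notation remark.** We write $\mathbf u^\perp=\mathbf u-\boldsymbol\Pi\mathbf u$. Complex powers are principal, and constants in $O(\cdot)$ are absolute unless stated otherwise. Throughout,

$$\delta=\frac{Q-1}{Q+1},\qquad b=\frac2\pi\arccos\delta=\frac4\pi\arctan Q^{-1/2},\qquad\beta=\frac1{1+b}.$$

Note that $Q^{-1/2}\le b\le1$.

## III. Primal-Dual Fractional Momentum (PD-FM) Method

The design comes from a phase consideration. A symmetric matrix within distance $\delta$ of the identity can turn a given vector by the angle $\arcsin\delta$. A matrix that changes in every round can keep doing so. Momentum of order $a$ produces a phase lag of up to $(1+a)\pi/2$, where $a=0$ is plain gossip and $a=1$ is ordinary momentum. The two angles sum to less than $\pi$ exactly when $a<b$.

### A. Dual update

The dual step is generated by the recursion

$$\mathbf u_t=\mathbf u_0-\frac2{Q+1}\sum_{s=0}^{t-1}k_{t-s}\mathbf M_s\mathbf u_s,\qquad K(z)=\sum_{j\ge1}k_jz^j.\tag{5}$$

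Each step takes one round and preserves $\boldsymbol\Pi\mathbf u_t$. To specify $K$, fix $a\in(0,b)$ and set

$$\gamma=\frac1{Q\chi},\quad\delta_a=\cos\frac{\pi a}2,\quad B=\frac4a,\quad\sigma=\frac1{4B^2}\left(\frac{(1-\delta_a)\gamma}2\right)^{1/(1+a)},\quad r=\frac{1+\sigma}{1-\sigma}.$$

Introduce the variables

$$w=\frac{r-z}{r+z},\qquad v=\frac{w+B\sigma}{1+Bw}.$$

As $z$ ranges over $|z|<r$, the variable $w$ ranges over the right half-plane, and $v$ ranges over the disc with diameter $[B\sigma,1/B]$. The ideal kernel is $1/\varphi$, where

$$\varphi=2(2B)^{1+a}\,\frac{w-\sigma}{1-w}\,v^a=(2B)^{1+a}(1+\sigma)\,\frac{1-z}z\,v^a.\tag{6}$$

To obtain finite memory, we replace $v^{-a}$ by a rational function. Let $\vartheta=(\delta_a-\delta)/6$, $\tau_{-1}=0$, and $\tau_j=\vartheta B\sigma(1+\vartheta)^j$ for $j\ge0$. Let $D$ be the first index with $\tau_D\ge1/(B\vartheta)$. Define

$$G(v)=\frac{\sin\pi a}\pi\left[\sum_{j=0}^D\frac{\tau_j^{1-a}-\tau_{j-1}^{1-a}}{(1-a)(\tau_j+v)}+\frac{\tau_D^{-a}}a\right],\qquad K(z)=\frac{z\,G(v)}{(2B)^{1+a}(1+\sigma)(1-z)}.\tag{7}$$

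Each term $1/(\tau_j+v)$ is a first-order filter in $z$, that is, one momentum buffer. Hence a node can run (5) with $D+O(1)$ vectors in $\mathbb R^p$. Unless stated otherwise, we take

$$\Lambda=2+\log(Q\chi),\qquad a=b\,(1-1/\Lambda).\tag{8}$$

### B. Primal update and summary

The primal step is an accelerated gradient step on the Lagrangian $f(\mathbf x)+\mathbf y^T\mathbf x$. Let $\omega=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

> **Algorithm 1 (PD-FM).** Set $\mathbf x_{-1}=\mathbf x_0=\mathbf y_0=\mathbf 0$. For $l=0,1,\dots$:
>
> 1. Extrapolate: $\mathbf v_l=\mathbf x_l+\omega(\mathbf x_l-\mathbf x_{l-1})$.
> 2. Take the primal step: $\mathbf s_l=\mathbf v_l-(\nabla f(\mathbf v_l)+\mathbf y_l)/L$.
> 3. Run (5) from $\mathbf u_0=\mathbf s_l$ during the next $T$ rounds, and set $\mathbf x_{l+1}=\mathbf u_T$.
> 4. Take the dual step: $\mathbf y_{l+1}=\mathbf y_l+L(\mathbf s_l-\mathbf x_{l+1})$.

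By (5), the increment in Step 4 is a weighted sum of dual steps of the form (3).

## IV. Convergence Analysis

We first show that the reciprocal of the kernel stays away from the negated spectrum of $\bar{\mathbf M}$.

**Lemma 1.** *For $|z|<r$ and $\lambda\in[\gamma,1]$, we have $|\lambda+\varphi(z)|\ge\delta_a\lambda$.*

**Lemma 2.** *Let $\delta'=(\delta_a+\delta)/2$. The kernel (7) has a pole at $z=1$, and $|\lambda+1/K(z)|\ge\delta'\lambda$ for $|z|<r$ and $\lambda\in[\gamma,1]$.*

*Proofs.* See Appendix A. ∎

Since $\delta'>\delta$, this margin exceeds the perturbation allowed by (4). The next lemma turns it into a rate.

**Lemma 3.** *Under Assumption 2, the iterates (5) with kernel (7) satisfy*

$$\|\mathbf u_T^\perp\|\le\frac{2\,r^{-T}}{\sqrt\gamma\,(\delta'-\delta)(r-1)}\,\|\mathbf u_0^\perp\|.$$

*Proof.* The nonzero eigenvalues of $\bar{\mathbf M}$ lie in $[\gamma,1]$. By (4),

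$$\tfrac2{Q+1}\mathbf M_t=\bar{\mathbf M}^{1/2}(\mathbf I+\boldsymbol\Delta_t)\bar{\mathbf M}^{1/2},\qquad\|\boldsymbol\Delta_t\|\le\delta,$$

where $\boldsymbol\Delta_t$ acts on the range of $\bar{\mathbf M}$. Put $\mathbf h_t=\bar{\mathbf M}^{1/2}\mathbf u_t$ and $\mathbf e_t=\boldsymbol\Delta_t\mathbf h_t$. Then

$$\mathbf h_t=\mathbf h_0-\sum_{s<t}k_{t-s}\bar{\mathbf M}(\mathbf h_s+\mathbf e_s).$$

Replace $\mathbf e_t$ by zero for $t>T$, which leaves $\mathbf h_0,\dots,\mathbf h_T$ unchanged. Along an eigenvector of $\bar{\mathbf M}$ with eigenvalue $\lambda>0$, the generating functions satisfy

$$\hat h(z)=\frac{1-\Theta(z)}{1-z}\,h_0-\Theta(z)\hat e(z),\qquad\Theta=\frac{\lambda}{\lambda+1/K}.$$

By Lemma 2, $\Theta$ is analytic on $|z|<r$, with $|\Theta|\le1/\delta'$ and $\Theta(1)=1$. The function $(1-\Theta)/(1-z)$ is therefore analytic there. The maximum principle bounds it by $2/(\delta'(r-1))$.

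Let $H^2=\sum_{t\le T}r^{2t}\|\mathbf h_t\|^2$. Parseval's identity, summed over eigenvectors, gives

$$H\le\frac{2\|\mathbf h_0\|}{\delta'(r-1)}+\frac\delta{\delta'}H.$$

Solve for $H$ and use $\sqrt\gamma\|\mathbf u_t^\perp\|\le\|\mathbf h_t\|\le\|\mathbf u_t^\perp\|$. ∎

**Theorem 1.** *Under Assumption 2, for every $\epsilon\in(0,1/2]$, recursion (5) with (7) and (8) solves the $\epsilon$-averaging problem in*

$$T(\epsilon)=O\big(Q^3\chi^\beta\log(Q\chi/\epsilon)\big)$$

*rounds. Each node stores $O(Q\Lambda^2)$ vectors.*

*Proof.* We have $a\ge b/2\ge1/(2\sqrt Q)$, $1-\delta_a\ge a^2$, and

$$\delta_a-\delta=\int_a^b\frac\pi2\sin\frac{\pi s}2\,ds\ge a(b-a)\ge\frac1{2Q\Lambda}.$$

Also $1/(1+a)-\beta\le b-a\le1/\Lambda$, so $\chi^{1/(1+a)}\le e\chi^\beta$. Hence

$$\sigma\ge\frac{a^4}{128Q}\chi^{-1/(1+a)}\ge\frac{\chi^{-\beta}}{2048\,e\,Q^3}.$$

Since $\log r\ge2\sigma$, Lemma 3 gives the number of rounds. Finally, $D=O(\vartheta^{-1}\log(1/(\vartheta\sigma)))=O(Q\Lambda^2)$. ∎

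**Theorem 2.** *Under Assumptions 1 and 2, PD-FM with $T=T(1/(104\kappa))$ satisfies*

$$\|\mathbf x_l-\mathbf x^*\|\le3\sqrt\kappa\,R\left(1-\frac1{4\sqrt\kappa}\right)^l.$$

*For $\epsilon\le1/2$, it finds an $\epsilon$-solution using $O(\sqrt\kappa\log(\kappa/\epsilon))$ gradients per node and*

$$O\big(Q^3\sqrt\kappa\,\chi^\beta\log(2Q\kappa\chi)\log(\kappa/\epsilon)\big)$$

*rounds, each consisting of one product with $\mathbf M_t$.*

*Proof.* See Appendix B. ∎

For quadratic costs, the kernel can be applied directly to dual quasi-Newton steps. The rate then depends on the *preconditioned* dual condition number, so good curvature estimates help even if they never settle.

**Corollary 1.** *Let $f(\mathbf x)=\frac12\mathbf x^T\mathbf A\mathbf x-\mathbf c^T\mathbf x$ with $\mathbf A\succ0$ block diagonal. Suppose Assumption 2 holds with the eigenvalue bounds $[1/\chi,1]$ imposed on $\mathbf A^{-1}\mathbf M_t$ instead of $\mathbf M_t$. Then the iteration*

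$$\mathbf y_t=\frac2{Q+1}\sum_{s<t}k_{t-s}\mathbf M_s\mathbf x_s,\qquad\mathbf x_t=\mathbf A^{-1}(\mathbf c-\mathbf y_t)$$

*reaches $\|\mathbf x_t-\mathbf x^*\|_{\mathbf A}\le\epsilon\|\mathbf x_0-\mathbf x^*\|_{\mathbf A}$ in $T(\epsilon)$ steps.*

*Proof.* The vectors $\mathbf u_t=\mathbf A^{1/2}(\mathbf x_t-\mathbf x^*)$ obey (5) with matrices $\mathbf A^{-1/2}\mathbf M_t\mathbf A^{-1/2}$. The vector $\mathbf u_0=-\mathbf A^{-1/2}\nabla f(\mathbf x^*)$ is orthogonal to their common null space, because $\boldsymbol\Pi\nabla f(\mathbf x^*)=\mathbf 0$. The proof of Lemma 3 applies to any common null space. ∎

## V. Lower Bounds

### A. Rounds

The hard network is a line of groups of nodes with long-range edges. It can be cut at any one group while its Laplacian stays within (4).

**Lemma 4.** *Let $\chi\ge2048\sqrt Q$ and $J\ge1$. Set*

$$m=\left\lfloor\tfrac12(b\chi/512)^\beta\right\rfloor\ge\frac{\chi^\beta}{2048\sqrt Q},\qquad\rho=1-\frac1{2m},\qquad\alpha_j=\rho^{2(j-J)}.$$

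*Take disjoint groups $\mathcal V_0,\dots,\mathcal V_J$ with $|\mathcal V_j|=\lceil\alpha_j\rceil$. There are graph Laplacians $\mathbf M^{(0)},\dots,\mathbf M^{(J)}$ with nonnegative weights such that:*

1. *Every sequence of them, tensored with $\mathbf I_p$, satisfies Assumption 2.*
2. *$\mathbf M^{(h)}$ has no edge between $\mathcal V_i$ and $\mathcal V_j$ when $i<h<j$.*

*Proof.* See Appendix C. ∎

We call $h$ the *hub*. If the hub advances by one group per round, information behind it advances no faster.

In a *span method*, each node starts with the zero vector and outputs a vector that it holds. Between rounds it may form linear combinations and apply its gradient, inverse gradient, proximal maps, Hessian, or inverse Hessian, any number of times. In a round it may send all its vectors to its neighbors.

**Theorem 3.** *There are absolute constants $c,\epsilon_0>0$ such that the following holds for $Q\ge1$, $\chi\ge2048\sqrt Q$, and $\epsilon\le\epsilon_0$. In each case the sequence consists of graph Laplacians, is fixed in advance, and satisfies Assumption 2.*

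*(a) For some network size and sequence, with $p=1$, every algorithm that solves $\epsilon$-averaging with probability above $1/2$ on every input needs at least*

$$c\,Q^{-1/2}\chi^\beta\log(1/\epsilon)$$

*rounds. Messages, memory, and computation may be unlimited.*

*(b) For every $\kappa\ge2$, there are a network size, a dimension, a sequence, and quadratic costs satisfying Assumption 1 for which every span method needs at least*

$$c\,Q^{-1/2}\sqrt\kappa\,\chi^\beta\log(1/\epsilon)$$

*rounds to find an $\epsilon$-solution.*

*Proof.* See Appendix D. ∎

### B. Memory

A *stationary method of order $d$* is recursion (5) with a real rational kernel of degree at most $d$. Plain gossip has order one. Heavy-ball and Nesterov gossip with constant coefficients have order two.

**Theorem 4.** *Let $Q>1$. Suppose a stationary method of order $d$ satisfies $\sup_te^{t/T_0}\|\mathbf u_t^\perp\|<\infty$ for every input and every sequence obeying Assumption 2 with $n=3$ and $p=1$. Then its time constant $T_0>0$ satisfies*

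$$2T_0+1\ge\frac{\delta^2}{64Q}\,e^{-80d/\delta}\,\chi.$$

*Proof.* See Appendix E. ∎

**Remark 1.** Fix $Q>1$. By Theorem 4, any exponent below $1$ requires order $\Omega(\log\chi)$. Conversely, choose $a<b$ independently of $\chi$ in (7). The order is then $O(\log\chi)$, with a constant depending on $Q$ and $a$, and Lemma 3 gives the exponent $1/(1+a)$. Logarithmic order is therefore necessary and sufficient for every exponent strictly between $\beta$ and $1$.

## VI. Conclusion

For coupling matrices that vary within a fixed spectral factor $Q$, the optimal network exponent is (1). The averaging bounds match up to factors depending only on $Q$ when $\chi$ is large and $\epsilon\le1/\chi$. The optimization bounds match for span methods up to additional logarithms. Removing those logarithms and finding the best dependence of the constants on $Q$ remain open. The constants in (7) were chosen to keep the proofs short, and we make no claim about performance at moderate $\chi$.

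## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We use $\operatorname{Re}w>0$, $B\ge4$, and $\sigma\le1/(4B^2)$.

If $|w|\le B\sigma$, then $|w-\sigma|/|1-w|\le2B\sigma$ and $|v|\le2B\sigma$. Thus $|\varphi|\le2(4B^2\sigma)^{1+a}=(1-\delta_a)\gamma$, which gives the claim.

If $|w|\ge1/B$, then $|w-\sigma|/|1-w|\ge1/(2B)$ and $|v|\ge1/(2B)$. Thus $|\varphi|\ge2$ and $|\lambda+\varphi|\ge\lambda$.

In the remaining range, write

$$\varphi=2(2B)^{1+a}\,w^{1+a}\,\frac{g(\sigma/w)}{g(w)},\qquad g(\zeta)=(1-\zeta)(1+B\zeta)^a.$$

By symmetry assume $\psi=\arg w\in[0,\pi/2)$. For $\zeta=se^{\mathrm i\psi}$ with $0<s\le1/B$,

$$-2s\sin\psi\le\arg(1-\zeta)\le0,\qquad\tfrac12Bs\sin\psi\le\arg(1+B\zeta)\le\tfrac12\psi.$$

Since $aB=4$, this gives $0\le\arg g(\zeta)\le a\psi/2$. Apply this to $\zeta=w$ and to $\zeta=\sigma/\bar w$. We obtain $\psi\le\arg\varphi\le(1+a)\psi$. The distance from $-\lambda$ to the sector $|\arg\zeta|\le(1+a)\pi/2$ is $\lambda\cos(\pi a/2)=\delta_a\lambda$. ∎

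*Proof of Lemma 2.* Start from the identity

$$v^{-a}=\frac{\sin\pi a}\pi\int_0^\infty\frac{\tau^{-a}}{\tau+v}\,d\tau.$$

The function $G$ results from replacing $1/(\tau+v)$ by $1/(\tau_j+v)$ on $(\tau_{j-1},\tau_j]$, and by $1/\tau$ on $(\tau_D,\infty)$. Since $\operatorname{Re}v>0$ and $B\sigma\le|v|\le1/B$, each replacement has error at most

$$\frac\vartheta{|\tau+v|}\le\frac{\sqrt2\,\vartheta}{\tau+|v|}.$$

Integrating gives $G(v)=v^{-a}(1+\xi)$ with $|\xi|\le\sqrt2\vartheta\le(\delta_a-\delta)/4$. Hence $1/K=\varphi/(1+\xi)$ vanishes at $z=1$. By Lemma 1,

$$|\lambda+1/K|\ge\lambda\,\frac{\delta_a-|\xi|}{1+|\xi|}\ge\lambda(\delta_a-2|\xi|)\ge\delta'\lambda.\qquad∎$$

## Appendix B: Proof of Theorem 2

Let $F=\frac1n\sum_if_i$, with minimizer $x^*$, and define

$$V(x,x^-)=F(x)-F(x^*)+\frac\mu2\big\|x^-+\sqrt\kappa(x-x^-)-x^*\big\|^2.$$

We use the standard estimate for Nesterov's method; see, e.g., [21]. If $v=x+\omega(x-x^-)$ and $x^+=v-\nabla F(v)/L$, then $V(x^+,x)\le(1-\kappa^{-1/2})V(x,x^-)$.

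Let bars denote node averages and set $N_l=(2nV(\bar x_l,\bar x_{l-1})/\mu)^{1/2}$. The point $\bar v_l$ is a convex combination of $\bar x_l$ and $\bar x_{l-1}+\sqrt\kappa(\bar x_l-\bar x_{l-1})$. Strong convexity therefore gives

$$\|\boldsymbol\Pi\mathbf x_l-\mathbf x^*\|\le N_l,\qquad\|\boldsymbol\Pi\mathbf v_l-\mathbf x^*\|\le N_l.\tag{9}$$

With $\eta=1/(104\kappa)$, Theorem 1 gives $\boldsymbol\Pi\mathbf x_{l+1}=\boldsymbol\Pi\mathbf s_l$ and $\|\mathbf x_{l+1}^\perp\|\le\eta\|\mathbf s_l^\perp\|$. In particular, $\boldsymbol\Pi\mathbf y_l=\mathbf 0$ for all $l$. So $\bar x_{l+1}$ differs from $\bar v_l-\nabla F(\bar v_l)/L$ by at most $\|\mathbf v_l^\perp\|/\sqrt n$.

Since $\|\nabla F\|^2\le2L(F-F(x^*))$, the function $(2V/\mu)^{1/2}$ is $\sqrt{2\kappa}$-Lipschitz in its first argument. Hence

$$N_{l+1}\le\Big(1-\frac1{2\sqrt\kappa}\Big)N_l+\sqrt{2\kappa}\,\|\mathbf v_l^\perp\|.\tag{10}$$

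The map $\mathcal T(\mathbf v)=\mathbf v-\nabla f(\mathbf v)/L$ is nonexpansive. Steps 2 and 4 give $\mathbf s_{l+1}=\mathbf x_{l+1}+\mathcal T(\mathbf v_{l+1})-\mathcal T(\mathbf v_l)$. Thus

$$\|\mathbf s_{l+1}^\perp\|\le\eta\|\mathbf s_l^\perp\|+\|\mathbf v_{l+1}-\mathbf v_l\|.\tag{11}$$

Put $E=\sqrt{2\kappa}R$ and $q=1-1/(4\sqrt\kappa)\ge3/4$. We show by induction that $N_l\le Eq^l$ and $\|\mathbf s_l^\perp\|\le4Eq^l$. Both hold at $l=0$. If they hold up to $l$, then for $j\le l+1$,

$$\|\mathbf v_j^\perp\|\le2\|\mathbf x_j^\perp\|+\|\mathbf x_{j-1}^\perp\|\le18\eta Eq^j.$$

Since $18\eta\sqrt{2\kappa}\le1/(4\sqrt\kappa)$, (10) gives $N_{l+1}\le Eq^{l+1}$. Then (9) and (11) give $\|\mathbf s_{l+1}^\perp\|\le(2+40\eta)Eq^l\le4Eq^{l+1}$.

Finally, $\|\mathbf x_l-\mathbf x^*\|\le N_l+\|\mathbf x_l^\perp\|\le2Eq^l$. The counts follow from Theorem 1. ∎

## Appendix C: Proof of Lemma 4

Put $\theta=1-b$. For a function $g$ on the unit circle define

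$$[g]^2=\frac1{2\pi}\int_{-\pi}^\pi|1-\rho z|^{-\theta}\,|g(z)|^2\,d\psi,\qquad z=e^{\mathrm i\psi}.$$

For $u\in\mathbb R^{J+1}$, let $\xi_j=\sqrt{\alpha_j}u_j$ and $g_j=\sqrt{\alpha_j}(u_j-u_{j-1})=\xi_j-\rho\xi_{j-1}$. Given a hub $h$, set

$$g_-=\sum_{j=1}^hg_jz^j,\qquad g_+=\sum_{j=h+1}^Jg_jz^j,$$

$$\mathcal E(u)=[g_-+g_+]^2,\qquad\mathcal E_h(u)=[g_-]^2+[g_+]^2.$$

The form $\mathcal E$ does not depend on $h$. The form $\mathcal E_h$ does not couple $u_i$ and $u_j$ when $i<h<j$.

*Step 1: comparison of the forms.* The function $\Phi=(1-\rho z)^{-\theta}$ is analytic on the closed unit disc, and $|\arg\Phi|\le\pi\theta/2$. Therefore

$$\Big||\Phi|-\cos\tfrac{\pi\theta}2\,\Phi\Big|\le\sin\tfrac{\pi\theta}2\,|\Phi|=\delta|\Phi|.$$

On the circle, $g_+\overline{g_-}$ is a polynomial in $z$ without constant term. So $\Phi g_+\overline{g_-}$ has mean zero. Subtracting $\cos(\pi\theta/2)$ times this mean and applying Cauchy–Schwarz bounds the inner product of $g_+$ and $g_-$ in absolute value by $\delta[g_+][g_-]$. Hence $|\mathcal E-\mathcal E_h|\le\delta\mathcal E_h$, or equivalently,

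$$\frac{\mathcal E}{1+\delta}\le\mathcal E_h\le Q\,\frac{\mathcal E}{1+\delta}.\tag{12}$$

*Step 2: lower spectral bound.* The forms are unchanged by adding a constant to $u$, so take $u_0=0$. Extend $\xi$ by $\xi_j=\rho\xi_{j-1}$ for $j>J$. Then $g_-+g_+=(1-\rho z)\sum_j\xi_jz^j$. With $\lambda_0=(1-\rho)^{1+b}$, Parseval's identity gives

$$\mathcal E(u)\ge\lambda_0\sum_{j=0}^J\alpha_j(u_j-u_0)^2.\tag{13}$$

In particular, the coordinate vectors satisfy $\mathcal E(e_j)\ge\lambda_0\alpha_j/4$. For $j=0$ this uses $\alpha_1\ge\alpha_0/4$.

*Step 3: upper spectral bound.* Since $|1-\rho e^{\mathrm i\psi}|\ge|\psi|/\pi$, every monomial has $[z^j]^2\le1/b$. For $i<j$,

$$\sum_{l=i+1}^jg_lz^l=(1-\rho z)\sum_{l=i}^j\xi_lz^l-\xi_iz^i+\rho\xi_jz^{j+1}.$$

This expression has norm $[\cdot]$ at most $(2+2/\sqrt b)(\sum_{l\le J}\xi_l^2)^{1/2}$. Thus

$$\mathcal E_h(u)\le\frac{32}b\sum_{j=0}^J\alpha_ju_j^2.\tag{14}$$

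*Step 4: nonnegative weights.* If $\theta=0$, the forms belong to a weighted path. Otherwise, for $l\ge0$, the Fourier coefficients of $|\Phi|$ are

$$\frac1{2\pi\mathrm i}\oint z^{l-1}(1-\rho z)^{-\theta/2}(1-\rho/z)^{-\theta/2}dz=\int_0^\rho s^l\,\varpi(s)\,ds.$$

Here we collapsed the contour onto $[0,\rho]$, which gives

$$\varpi(s)=\frac{\sin(\pi\theta/2)}{\pi s}(1-\rho s)^{-\theta/2}(\rho/s-1)^{-\theta/2}>0.$$

For $i<j$, the $(i,j)$ matrix entry of either $[g_-]^2$ or $[g_+]^2$, within its index range, is therefore

$$\alpha_0\int_0^\rho\big((\rho/s)^i-(\rho/s)^{i+1}\big)\big((\rho s)^j-(\rho s)^{j+1}\big)\varpi(s)\,ds.$$

The term $(\rho/s)^i$ is omitted at the left endpoint of the range, and $(\rho s)^{j+1}$ is omitted at the right endpoint. In every case the first factor is nonpositive and the second is nonnegative. Constants lie in the null space, so $\mathcal E_h(u)=\sum_{i<j}w_{ij}(u_i-u_j)^2$ with $w_{ij}\ge0$.

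*Step 5: passing to groups.* Join every node of $\mathcal V_i$ to every node of $\mathcal V_j$ with weight $w_{ij}/(|\mathcal V_i||\mathcal V_j|)$. If $\mathbf x$ has mean $u_j$ and variance $s_j^2$ on $\mathcal V_j$, the Laplacian form of this graph is

$$\mathcal E_h(u)+\sum_j\mathcal E_h(e_j)s_j^2.\tag{15}$$

Replacing $\mathcal E_h$ by $\mathcal E/(1+\delta)$ in (15) defines a reference form for which (4) holds, by (12).

Since $\alpha_j\le|\mathcal V_j|\le2\alpha_j$, (12)–(14) place (15) between $(\lambda_0/16)\|\mathbf x-u_0\mathbf 1\|^2$ and $(32/b)\|\mathbf x\|^2$. Multiply all forms by $b/32$. On vectors orthogonal to $\mathbf 1$, the eigenvalues then lie in $[b\lambda_0/512,1]$. The choice of $m$ gives $b\lambda_0/512\ge1/\chi$. ∎

## Appendix D: Proof of Theorem 3

Use Lemma 4. Let $\mathcal A$ be the union of the first $m$ groups and $\mathcal B$ the union of the last $m$. Since $\rho\ge e^{-1/m}$,

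$$\alpha_0\le e^{2J/m},\qquad n\le4m\alpha_0,\qquad|\mathcal A|\ge e^{-2}m\alpha_0,\qquad|\mathcal B|\ge m.\tag{16}$$

*Part (a).* Take $J=\lfloor m(\log(1/\epsilon)-3)\rfloor$ and use the hubs $m,m+1,\dots,J-m$ in order. Consider the two inputs $\pm\mathbf 1_{\mathcal A}$, and fix any random seed. By induction, after the round with hub $h$ only groups $0,\dots,h$ can depend on the sign. So the outputs on $\mathcal B$ agree for the two inputs during the first $J-2m+1$ rounds.

The two averages are $\pm|\mathcal A|/n$, and the initial disagreement is at most $\sqrt{|\mathcal A|}$. For one of the inputs, the relative error is therefore at least

$$\frac{\sqrt{|\mathcal A||\mathcal B|}}n\ge\frac14e^{-1-J/m}>\epsilon.$$

The two success probabilities cannot both exceed $1/2$. Since $J-2m+1\ge m(\log(1/\epsilon)-5)$, the claim follows.

*Part (b).* Take $J=3m-1$, so $n\le4e^6m$. Odd sweeps use the hubs $m,\dots,2m-1$, and even sweeps use them in reverse order. Define $q\in(0,1)$ by

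$$q+q^{-1}-2=\frac{2n}{m(\kappa-1)}.$$

The left side is at least $\log^2q$, so $\log(1/q)\le81/\sqrt\kappa$. Set $N=\lfloor\frac{\sqrt\kappa}{81}\log\frac1{3\epsilon}\rfloor-1$ and $p=2N$.

For $x\in\mathbb R^p$, with the convention $x_0=1$, let

$$\ell_j(x)=(x_j-x_{j-1})^2\quad(1\le j\le p),\qquad\ell_{p+1}(x)=(1-q)x_p^2.$$

Every node has the term $\frac\mu2\|x\|^2$. In addition, $m$ nodes of $\mathcal A$ have $\frac{L-\mu}4\sum_{j\text{ odd}}\ell_j$, and $m$ nodes of $\mathcal B$ have $\frac{L-\mu}4\sum_{j\text{ even}}\ell_j$. Assumption 1 holds, and substitution shows that the minimizer has coordinates $q^j$. Also $\|\nabla f(\mathbf 0)\|/L\le\sqrt n/2$, so $R\le3\|\mathbf x^*\|/(2q)$.

Let $\mathcal S_j$ be the span of the first $j$ coordinate vectors. Local operations preserve $\mathcal S_j$ on $\mathcal A$ for odd $j$, on $\mathcal B$ for even $j$, and elsewhere for all $j$. Induction over rounds, using property 2 of Lemma 4, gives the following invariant. During sweep $j$ all vectors lie in $\mathcal S_j$, and the nodes beyond the advancing hub hold only vectors in $\mathcal S_{j-1}$.

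After $Nm$ rounds every output therefore lies in $\mathcal S_N$. The error is at least

$$q^N\|\mathbf x^*\|/\sqrt2>q^{N+1}R/3\ge\epsilon R.$$

For small enough $\epsilon_0$, the number $Nm$ has the claimed size. ∎

## Appendix E: Proof of Theorem 4

Put $g=Q/\chi$. The claim is trivial unless $64g<\delta^2$, which we assume.

*Step 1: symmetric matrices imitate complex gains.* Identify the zero-sum plane of $\mathbb R^3$ with $\mathbb C$. Fix $\lambda\in[g,1]$ and a complex $\Delta$ with $|\Delta|\le\delta$. Define

$$\frac2{Q+1}\mathbf M_t\,\zeta=\frac\lambda Q\Big(\zeta+\Delta\frac{u_t}{\overline{u_t}}\,\overline\zeta\Big),$$

omitting the second term if $u_t=0$. A map $\zeta\mapsto c\overline\zeta$ is real symmetric with eigenvalues $\pm|c|$. Hence Assumption 2 holds, with reference $(\lambda/Q)\mathbf I$ on this plane.

The generating function of the iterates is

$$\frac{u_0}{(1-z)\big(1+\lambda(1+\Delta)K(z)/Q\big)}.$$

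It must be analytic on $|z|<r_0=e^{1/T_0}$. Thus $\phi=Q/K$ vanishes at $z=1$, has a pole at $z=0$, and omits every value $-\lambda(1+\Delta)$ on this disc.

*Step 2: a general slope bound.* Regard $\Psi=(\phi+g)/(\phi+1)$ as a function of $w=(r_0-z)/(r_0+z)$. It is real rational of degree at most $d$. On the right half-plane it omits $(-\infty,0]$ and $\infty$. Moreover,

$$\Psi(1)=1,\qquad\Psi(w_0)=g,\qquad w_0=\tanh\frac1{2T_0}\ge\frac1{2T_0+1}.$$

The function $\sqrt\Psi$ maps the right half-plane into itself. The Schwarz–Pick lemma gives $s\Psi'(s)/\Psi(s)\le2$ for $s>0$.

Let $I=[8g/\delta,\delta/8]$. If $\Psi=-\lambda(1+\xi)$ with $\lambda\in I$ and $|\xi|\le\delta/2$, then

$$\Big|\frac\phi{-\lambda}-1\Big|=\frac{|\xi+g/\lambda-\lambda(1+\xi)|}{|1+\lambda(1+\xi)|}\le\delta.$$

So $\Psi$ omits these values as well.

*Step 3: a better bound away from zeros and poles.* Let $c_j$ be the finite nonzero zeros and poles of $\Psi$, with multiplicity. There are at most $2d$ of them. Put

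$$E(s)=\sum_j\min\{s/|c_j|,\ |c_j|/s\},\qquad\text{so that}\qquad\int_0^\infty E(s)\frac{ds}s\le4d.$$

Suppose $\Psi(s)\in I$ and $E(s)\le\delta/20$. Factor $\Psi(w)=Cw^k\prod_j(1-\zeta_j)^{\pm1}$, where $k$ is an integer and $\zeta_j$ is whichever of $w/c_j$ and $c_j/w$ is smaller on $|w|=s$. This gives

$$\Big|\frac{s\Psi'(s)}{\Psi(s)}-k\Big|\le2E(s),\qquad\Big|\frac{\Psi(se^{\mathrm i\psi})}{\Psi(s)e^{\mathrm ik\psi}}-1\Big|\le e^{4E(s)}-1\le\frac\delta4.$$

If $k\ge2$, an angle $\psi$ slightly below $\pi/k$ would produce an omitted value. Hence $k\le1$. When $E(s)>\delta/20$, we use the bound $2$ from Step 2 instead. In both cases,

$$\frac{s\Psi'(s)}{\Psi(s)}\le1+\frac{20E(s)}\delta\qquad\text{whenever }\Psi(s)\in I.$$

By continuity, $[w_0,1]$ has a subinterval on which $\Psi$ passes from $8g/\delta$ to $\delta/8$ while staying in $I$. Integrating there against $ds/s$ gives

$$\log\frac{\delta^2}{64g}\le\log\frac1{w_0}+\frac{80d}\delta.$$

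Together with $1/w_0\le2T_0+1$, this proves the theorem. ∎
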